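# On the Tails of Robust Bootstrap Variance Estimates for Regression Coefficients

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The robust bootstrap replaces re-estimation by a weighted least squares step and a linear correction. We determine the tails of this correction, and of the resulting variance estimates, when the data contain no outliers. We consider bisquare MM-estimates with maximal breakdown point and efficiency at least 90%, for $p\ge2$ coefficients. The errors have a rapidly decreasing density that is bounded below near zero, such as the normal. The explanatory variables come from any distribution that gives no mass to hyperplanes through the origin.

Conditionally on almost every design, and for each sufficiently large fixed $n$, the robust bootstrap and sandwich variances have tail index exactly $1$ when the estimate is computed by reweighting from the S-estimate. Their mean is therefore infinite. At the global minimum of the loss the index is exactly $5/4$, and no choice of root does better. The constants in these laws depend on $n$. For normal errors and a bounded design with one strong enough leverage point added, the index-one lower bound for the sandwich variance holds uniformly in $n$.

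## 2 Current state of knowledge

### 2.1 MM-estimates for Regression

Let $y_i=x_i'\theta+\epsilon_i$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$ and design matrix $X$. Put
$$\rho(u)=1-(1-u^2)_+^3,\qquad \omega(u)=\rho'(u)/u,\qquad \chi(u)=\rho(u/c),\qquad K=(n-p)/2 .$$
Here $c$ is the ratio of the two usual tuning constants. We assume $0<c\le 2/5$ throughout. Efficiency 95% corresponds to $c=1.548/4.685$, and 90% to $c=1.548/3.88$.

The S-estimate $(\tilde\theta,S)$ of Rousseeuw and Yohai (1984) minimizes $S$ subject to $\sum\chi(u_i)=K$, where $u=(y-X\tilde\theta)/S$. Let
$$F(h)=\sum\rho(u_i-x_i'h),\qquad W(h)=\sum\omega(u_i-x_i'h)\,x_ix_i' .$$
Yohai (1987) calls $\hat\theta=\tilde\theta+Sh$ an MM-estimate whenever $\nabla F(h)=0$ and $F(h)\le F(0)$. We call any measurable choice of such an estimate a *version*. Two versions are of special interest.

- The *global version* takes a global minimizer of $F$.
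- The *reweighting version* takes a limit point of the iteration
$$h_0=0,\qquad h_{j+1}=h_j-W(h_j)^{-1}\nabla F(h_j). \tag{1}$$

Iteration (1) is the standard descent algorithm (Maronna, Martin and Yohai, 2006, Chapter 9).

### 2.2 Estimation of Variance

Write $w=u-Xh$, $W=W(h)$ and
$$H=\sum\rho''(w_i)x_ix_i',\qquad m=\sum\rho''(w_i)w_ix_i,\qquad D=\sum\chi'(u_i)u_i .$$
Salibián-Barrera (1998) considered two ways of estimating the variance without assuming symmetry. In regression the first is the empirical, or sandwich, estimate
$$V^E=S^2H^{-1}\Big(\sum N_iN_i'\Big)H^{-1},\qquad N_i=\rho'(w_i)x_i-\frac mD\Big(\chi(u_i)-\frac Kn\Big).$$

The second is the robust bootstrap, extended to regression by Salibián-Barrera and Zamar (2002). It resamples observations together with their weights and multiplies the weighted fit by the *correction factor* $A=H^{-1}W$. Including the scale term, a replicate of $\hat\theta-\theta$ is
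$$\Delta^*=SH^{-1}N^*,\qquad N^*=W(W^*)^{-1}{\sum}^*\rho'(w_i)x_i-\frac mD\Big({\sum}^*\chi(u_i)-K\Big).$$
Stars denote sums over the resample, and we set $\Delta^*=0$ if $W^*$ is singular. Let $V^B$ be the bootstrap covariance matrix of $\Delta^*$.

### 2.3 Earlier Work on Tails

Ghosh, Parr, Singh and Babu (1984) showed that classical bootstrap variances can diverge when the data have heavy tails. Salibián-Barrera (1998) introduced fixed weights partly to avoid this. The same report noticed that the denominators of the empirical formula are sometimes nearly zero.

Later work established asymptotic validity (Salibián-Barrera and Zamar, 2002; Croux, Dhaene and Hoorelbeke, 2003), studied small samples by simulation (Koller and Stahel, 2011), and measured the sensitivity of standard errors to replaced observations (Ke and Avella Medina, 2026). We know of no published result on the finite-sample tails or moments of $A$, $V^E$ or $V^B$.

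The closest idea comes from the physics of glasses. Gurarie and Chalker (2003, Section IV.B), following Il'in and Karpov, consider a random function of one variable whose Taylor coefficients have a regular joint density. They argue that its curvature is below $t$ with probability of order $t^2$ at a local minimum and $t^{5/2}$ at the global minimum. These exponents are theirs, as is the observation that global minimality constrains the cubic term. Their argument is heuristic, and it assumes that degenerate minima occur.

## 3 Objectives

The correction $A$ has the same denominator $H$ as the empirical formula. We ask how heavy the tails of the robust bootstrap variance are when the model holds exactly, and whether the answer depends on how the MM-estimate is computed.

Three things have to be proved. Small eigenvalues of $H$ must not be too frequent, even though the scale is estimated. Degenerate minima must exist for the given design, even though the S-estimate holds half of the residuals near zero. Finally, the algorithm must actually reach them.

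## 4 Significance

Under the assumptions below, the variance reported with the standard algorithm has no expectation, even for normal data. Global minimization restores the expectation but not the second moment.

The correction is responsible for this. For a fixed design in general position, every weighted least squares fit is bounded by a multiple of $|y|$ (see Lemma 1). So the uncorrected replicates have moments of all orders. The same holds for classical bootstrap replicates of the MM-estimate, over resamples with a nonsingular weight matrix.

## 5 Approach

### 5.1 The Tails of the Variance Estimates

We will use two assumptions.

- **(A1)** The errors are i.i.d. and independent of the design. Their density $f$ is bounded away from zero near $0$, and $\sup_e(1+|e|)^rf(e)<\infty$ for every $r\ge0$.
- **(A2)** The $x_i$ are i.i.d., $p\ge2$, and $P(v'x_1=0)=0$ for all $v\ne0$.

An intercept is allowed, and the $x_i$ need no moments. Under (A2) the design is almost surely in *general position*: any $p$ rows are linearly independent.

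We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constants. In Theorem 1 these may depend on $n$, the design, $f$, $c$ and $\ell$.

**Theorem 1** *Assume (A1) and (A2). For almost every design sequence there is an $n_0$ such that the following holds for each $n\ge n_0$, conditionally on the design, as $z\to\infty$. Let $\ell\ne0$, and let $V$ be either $\ell'V^E\ell$ or $\ell'V^B\ell$.*

1. *For every version,*
$$z^{-5/2}\lesssim P(\|A\|>z)\lesssim z^{-2},\qquad z^{-5/4}\lesssim P(V>z)\lesssim z^{-1}.$$
2. *For the global version, $P(\|A\|>z)\asymp z^{-5/2}$ and $P(V>z)\asymp z^{-5/4}$.*
3. *For the reweighting version, $P(\|A\|>z)\asymp z^{-2}$ and $P(V>z)\asymp z^{-1}$. In particular $E\,V=\infty$.*

*The upper bounds hold under (A1) for every design in general position with $p\ge1$ and $n\ge40(p+1)$.*

We prove the upper bounds in Section 5.2 and the lower bounds in Sections 5.3 and 5.4. The set of MM-estimates is regression equivariant, so we take $\theta=0$.

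### 5.2 Upper Bounds

Fix a design in general position. Call $(\beta,s,h)$, with $s>0$, a *solution* for $y$ if $u=(y-X\beta)/s$ and $w=u-Xh$ satisfy
$$\sum\chi(u_i)=K,\quad \sum\chi'(u_i)x_i=0,\quad \sum\rho'(w_i)x_i=0,\quad \sum\rho(w_i)\le\sum\rho(u_i). \tag{2}$$
Every version gives a solution. Let $I_0=\{i:|u_i|<c\}$ and $I_1=\{i:|w_i|<1\}$. Let $\lambda$ be the smallest absolute eigenvalue of $H$. Note that $\lambda,D\lesssim1$.

**Lemma 1** *Every solution has $|I_0|,|I_1|\ge(n+p)/2$, $|h|\lesssim1$ and $|\beta|+s\lesssim|y|$. Moreover, $\|A\|\lesssim1/(\lambda D)$ and $V\lesssim|y|^2/(\lambda D)^2$. The bound on $h$ does not use the third equation in (2).*

**Proof of lemma 1:** Since $\rho\le\chi$, at most $K$ indices lie outside each $I_j$. Hence $|I_0\cap I_1|\ge p$. On this set $|x_i'h|<2$, which bounds $h$.

By the Cauchy–Binet formula, a weighted least squares fit is a convex combination of exact fits to $p$ observations of positive weight. Applied to the second equation in (2), this gives $|\beta|\lesssim|y|$. Then $K\le3|u|^2/c^2$ gives $s\lesssim|y|$.

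The same fact bounds $(W^*)^{-1}\sum^*\rho'(w_i)x_i$, which is a weighted fit to residuals in $(-1,1)$. Thus $|N_i|,|N^*|\lesssim1/D$, and the remaining claims follow. ∎

The next lemma is an inequality of Kac–Rice type. It uses the following form of van der Corput's lemma (Stein and Wainger, 2001, Proposition 2.1). Let $q$ be a real polynomial of degree at most six, and let $\|q\|$ be its largest nonconstant coefficient in absolute value. Then $|\int_Je^{iq}|\lesssim\|q\|^{-1/6}$, uniformly over subintervals $J$ of a fixed bounded interval.

**Lemma 2** *Let $n\ge40(p+1)$ and $t,\delta>0$. The set of $y$ in the unit ball having a solution with $\lambda\le t$ and $D\le\delta$ has volume $\lesssim t^2\delta^3$. If $h$ must also minimize $\sum\rho(u_i-x_i'h)$ globally, the volume is $\lesssim t^{5/2}\delta^3$.*

**Proof of lemma 2:** We may assume $t,\delta\lesssim1$. There are finitely many pairs $(I_0,I_1)$, so we fix one and put $I=I_0\cup I_1$. Let $\bar\rho(u)=1-(1-u^2)^3$ and $\bar\chi(u)=\bar\rho(u/c)$. For unit vectors $v$ define
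$$\Xi=\Big(\sum_{I_0}\bar\chi(u_i)+n-|I_0|-K,\ \ \sum_{I_0}\bar\chi'(u_i)x_i,\ \ \sum_{I_1}\bar\rho'(w_i)x_i\Big),$$
$$\Gamma=\sum_{I_1}\bar\rho''(w_i)(v'x_i)x_i,\qquad T=\sum_{I_1}\bar\rho'''(w_i)(v'x_i)^3 .$$
At a solution, $\Xi=0$ and $\Gamma=Hv$. If $D\le\delta$, then $u_I$ lies in the interior of a product $U=\prod_{i\in I}J_i$. For $i\in I_0$, $J_i$ is the $2\sqrt\delta$-neighborhood of $\{0,\pm c\}$. For the other indices it is a fixed bounded interval.

*Step 1: a density bound.* We claim that the image of Lebesgue measure on $U$ under $(\Xi,\Gamma,T)\in\mathbb R^{3p+2}$ has density $\lesssim\delta^3$, uniformly in $v$ and in bounded $h$.

First, for every $\mu$ the polynomials
$$1,\quad\bar\chi(w+\mu),\quad\bar\chi'(w+\mu),\quad\bar\rho'(w),\quad\bar\rho''(w),\quad\bar\rho'''(w)$$
are linearly independent. By their degrees, a dependence would have to express $\bar\chi'(w+\mu)$ through the last three and a constant. Put $\psi=\bar\rho'/6=w^5-2w^3+w$. Up to an additive constant, $\frac{c^6}6\bar\chi'(w+\mu)-\psi-\mu\psi'$ equals
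$$(10\mu^2+2-2c^2)w^3+\mu(10\mu^2+6-6c^2)w^2+(5\mu^4-6c^2\mu^2+c^4-1)w .$$
This is a multiple of $\psi''=20w^3-12w$ only if $\mu=0$ and $c^2=1/5$, which is excluded.

At frequency $\xi=(\alpha,a,b,d,e)$, the Fourier transform of the image measure has modulus $\prod_{i\in I}|\int_{J_i}\exp(\sqrt{-1}\,q_i)|$, where
$$q_i=1_{I_0}(i)\big[\alpha\bar\chi+(a'x_i)\bar\chi'\big](u_i)+1_{I_1}(i)\big[(b'x_i)\bar\rho'+(d'x_i)(v'x_i)\bar\rho''+e(v'x_i)^3\bar\rho'''\big](u_i-x_i'h).$$
Let $\xi\ne0$. By the linear independence and general position, at least $(n+p)/2-2(p-1)\ge18p+13$ of the $q_i$ are nonconstant. By compactness, $18p+13$ of them satisfy $\|q_i\|\gtrsim|\xi|$, uniformly in $(\xi,h,v)$.

Apply van der Corput's lemma to these factors. At least six other indices of $I_0$ remain, and each contributes a factor $\lesssim\sqrt\delta$. The transform is therefore $\lesssim\delta^3(1+|\xi|)^{-(18p+13)/6}$. This is integrable on $\mathbb R^{3p+2}$, which proves the claim.

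*Step 2: the cubic term.* Let $(\beta_0,s_0,h_0)$ be a solution, and let $v_0$ be a unit vector with $|Hv_0|\le t$. Suppose $h_0$ is a global minimizer. Since $\rho\le\min(\bar\rho,1)$,
$$0\le\sum_{I_1}\big[\bar\rho(w_i-\tau v_0'x_i)-\bar\rho(w_i)\big]\le t\tau^2/2-T\tau^3/6+O(\tau^4).$$
Taking $\tau=\pm\sqrt t$ gives $|T|\lesssim\sqrt t$ at $v_0$.

*Step 3: counting.* Let $C$ be a large constant. Let $M_\varepsilon(y)$ be the $s^{-p-1}d\beta\,ds\,dh\,dv$ measure of the set where
$$|\beta|,s,|h|\le C,\qquad u_I\in U,\qquad|\Xi|\le C\varepsilon,\qquad|\Gamma|\le Ct .$$
In the global case, require also $|T|\le C\sqrt t$.

Near a solution use the coordinates $((\beta-\beta_0)/s_0,\ s/s_0,\ h)$. In them the derivative of $\Xi$ is bounded, and it has norm at most $t$ in the direction $(0,0,v_0)$. For small $\varepsilon$, the set above therefore contains the product of two sets. One is a box with one side $\varepsilon/t$ and $2p$ sides $\varepsilon$. The other is $\{v:|v-v_0|\le t\}$. So every $y$ under consideration satisfies
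$$\liminf_{\varepsilon\to0}\varepsilon^{-2p-1}M_\varepsilon(y)\gtrsim t^{p-2}.$$

On the other hand, integrate over $y$ first, substituting $y_I=X_I\beta+su_I$. Step 1 gives
$$\int_{|y|\le1}M_\varepsilon(y)\,dy\lesssim\varepsilon^{2p+1}t^p\delta^3\int_0^Cs^{|I|-p-1}ds ,$$
with an extra factor $\sqrt t$ in the global case. The last integral is finite, and Fatou's lemma completes the proof. ∎

**Proof of the upper bounds in theorem 1:** Let $a=2$, or $a=5/2$ for the global version. Summing Lemma 2 over dyadic values of $D$, the set with $\lambda D\le t$ has volume $\lesssim\sum_{j\ge0}(2^jt)^a2^{-3j}\lesssim t^a$ in the unit ball. This set is a cone, so the same bound holds for its measure on the unit sphere.

By (A1), the density of $y$ is $\lesssim(1+|y|)^{-n-3}$. Lemma 1 and polar coordinates now give $P(\|A\|>z)\lesssim z^{-a}$ and $P(V>z)\lesssim z^{-a/2}$. ∎

### 5.3 A Degenerate Sample for Almost Every Design

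We want responses for which the S-estimate is well behaved, while $F$ has a global minimum that is flat to third order in one direction. We will put half of the responses near $0$ and most of the others near $\pm4/5$, where $\rho''<0$ and $\chi$ is constant.

The difficulty is to cancel the curvature without creating a lower minimum elsewhere. The next lemma achieves this for every design distribution satisfying (A2).

**Lemma 3** *Let $p\ge2$, and let $Q$ be a compactly supported distribution that gives no mass to hyperplanes through the origin. There are a function $\sigma:\mathbb R^p\to[0,1]$ with $E_Q\sigma=1/4$ and a number $L\in(0,0.078)$ such that*
$$E_Q[(\sigma(x)-L)\rho(x'h)]\ge0\quad\text{for all }h,$$
*and $E_Q[(\sigma-L)xx']$ is positive semidefinite with a one-dimensional kernel.*

**Proof of lemma 3:** Let $L$ be the minimum of $E[\sigma(v'x)^2]/E(v'x)^2$ over unit vectors $v$ and functions $0\le\sigma\le1$ with mean $1/4$. Let $\sigma$ attain it. For a fixed $v$, the best choice $\sigma_v$ selects the lowest quarter of the values of $|v'x|$. The minimum over $v$ exists by continuity, and it is positive.

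To bound $L$, take a linear image $z\in\mathbb R^2$ of $x$ with $Ezz'=I$. Divide the lines through the origin into four sectors of probability $1/4$. Their angles $\phi_j$ sum to $\pi$, and the numbers $e_j=E[|z|^2;\text{sector }j]$ sum to $2$. Use the indicator of sector $j$ and the normal to its bisector. This gives $L\le\phi_j^2e_j/4$. Taking geometric means, $L\le\pi^2/128<0.078$.

Fix $h\neq0$, and let $\tau>0$ be the lower quartile of $|x'h|$. As $|t|$ grows, $\rho(t)$ increases and $\rho(t)/t^2$ decreases. Also, $\sigma_h-L$ changes sign from positive to negative at $|x'h|=\tau$. Hence
$$E[(\sigma-L)\rho(x'h)]\ge E[(\sigma_h-L)\rho(x'h)]\ge\frac{\rho(\tau)}{\tau^2}E[(\sigma_h-L)(x'h)^2]\ge0 .$$

The matrix is semidefinite and singular by the definition of $L$. If $v$ is in its kernel, then $\sigma$ is optimal for $v$. Thus $|v'x|\le|v'\tilde x|$ for all $x$ in the support of $\sigma Q$ and all $\tilde x$ in the support of $(1-\sigma)Q$. A kernel of dimension at least two would contain a nonzero $v$ orthogonal to a given $\tilde x$. Then $\sigma Q$ would be carried by a hyperplane, which is impossible. ∎

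We also need an inequality for the bisquare function. Put $\gamma_w=-\rho''(w)/6$ and
$$g_w(t)=\tfrac12[\rho(w+t)+\rho(w-t)]-\rho(w)+\gamma_w\rho(t).$$
For $|t|\le1-w$ we have $g_w(t)=(15w^2-3-3\gamma_w)t^4+(1+\gamma_w)t^6$. Take $w=4/5$, so that $\gamma_w=0.792$.

- On $(0,0.2]$, both coefficients of this polynomial are positive.
- On $[0.2,0.6]$, $g_w'\ge\gamma_w\rho'(0.2)-\frac12\max\rho'>0.875-0.859>0$.
- For $t\ge0.6$, $g_w\ge\gamma_w\rho(0.6)-\frac12>0$.

Moreover, $g_w$ is even and is constant for $t\ge2$. By continuity there is a $w_1\in(4/5,1)$ such that, uniformly for $w\in[4/5,w_1]$,
$$g_w(t)\gtrsim\min(t^4,1),\qquad0.79\le\gamma_w\le0.8 . \tag{3}$$

Call a response *inner* if $|y_i|<c$, *outer* if $c<|y_i|<1$, and *remote* if $|y_i|>1$.

**Lemma 4** *Assume (A2). For almost every design sequence, all large $n$ and every $\ell\ne0$, there are a unit vector $v$ with $\ell'v\ne0$ and a sample $y^0$ with the following properties. Each response is inner, outer or remote. At least $p$ are outer and at least one is remote. Moreover:*

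1. *The function $\sum\chi(y_i^0-x_i'h)$ has its unique global minimum at $h=0$, with value $K$ and positive definite Hessian. Also $\sum\chi'(y_i^0)y_i^0>0$.*
2. *The function $F^0(h)=\sum\rho(y_i^0-x_i'h)$ has its unique global minimum at $0$. Near $0$, $F^0(\tau v+\zeta)-F^0(0)\gtrsim\tau^4+|\zeta|^2$ for $\zeta\perp v$.*
3. *The vector $(\nabla F^0(0),\nabla^2F^0(0)v,\partial_v^3F^0(0))$ vanishes. Its derivative with respect to the outer responses has rank $2p+1$.*

**Proof of lemma 4:** *Step 1: a population model.* Choose $R$ with $P(|x|\le R)\ge0.99$, and let $Q$ be the conditional law of $x$ on this ball. Take $\sigma$ and $L$ from Lemma 3, and let the unit vector $v_\infty$ span the kernel. Let $\nu$ be uniform on $\pm[4/5,w_1]$. Let $\gamma$ and $g$ be the averages of $\gamma_w$ and $g_w$ over $[4/5,w_1]$. Put
$$\pi(x)=\frac\gamma{1+\gamma}+\frac{\sigma(x)-L}2 .$$
Then $0.4\le\pi\le0.95$ and $0.527\le E_Q\pi\le0.57$. Hence $\vartheta=1/(2E_Q\pi)$ lies in $(0.87,0.95)$.

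Give $x$ the response $0$ with probability $\pi(x)$, and a response drawn from $\nu$ otherwise. The increment of the expected $\rho$-loss at $h$ is
$$F_\infty(h)=E_Q[(1-\pi)g(x'h)]+\tfrac{1+\gamma}2E_Q[(\sigma-L)\rho(x'h)]. \tag{4}$$
By (3) and Lemma 3, $F_\infty(h)>0$ for $h\ne0$, and $F_\infty(h)\gtrsim|h|^4$ near $0$. Near $0$ it is an even polynomial whose Hessian has kernel spanned by $v_\infty$.

The increment of the expected $\chi$-loss is also positive for $h\ne0$. Indeed, given $x$ and $t=x'h$, it equals $\pi\chi(t)$ if $|t|\le c$, because $2c\le4/5$. If $|t|>c$, it is at least $\pi-(1-\pi)/2\ge0.1$.

*Step 2: a sample.* Independently, keep each index with $|x_i|\le R$ with probability $\vartheta/P(|x|\le R)<1$. Give the kept indices responses as in Step 1, and declare all other indices remote. We fix a realization for which the strong laws used below hold.

There are $n/2+o(n)$ inner indices. Move $o(n)$ indices with $|x_i|\le R$ between the inner and remote classes, so that exactly $n_1=\lfloor n-K\rfloor+1$ are inner.

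Let $(a_i)$ be a vertex of the polytope $\{a\in[-1,1]^{n_1}:\sum_{\rm inner}a_ix_i=0\}$. All but at most $p$ of its coordinates are $\pm1$. Replace the inner responses by $(\chi')^{-1}(\eta a_i)$, using the branch through $0$. For large $n$ we can choose $\eta>0$ so that their $\chi$-values sum to $n_1-(n-K)\in\{1/2,1\}$. These responses tend to zero uniformly, and now
$$\sum\chi(y_i)=K,\qquad\sum\chi'(y_i)x_i=0,\qquad\sum\chi'(y_i)y_i>0 .$$

*Step 3: exact degeneracy.* Let $v_n\to v_\infty$ be any unit vectors, and put
$$q_v(x,u)=\big(\rho'(u)x,\ \rho''(u)(v'x)x,\ \rho'''(u)(v'x)^3\big).$$
For small $b\in\mathbb R^{2p+1}$, add $b'\partial_uq_{v_\infty}(x_i,y_i)$ to each outer response. Then $\Psi_n(b)=n^{-1}\sum q_{v_n}(x_i,y_i)$ is a polynomial in $b$ whose coefficients converge. Its limit $\Psi$ vanishes at $0$, by symmetry and because $\nabla^2F_\infty(0)v_\infty=0$. Its derivative at $0$ is
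$$\vartheta\,E_Q\Big[(1-\pi)\int(\partial_uq_{v_\infty})(\partial_uq_{v_\infty})'\,d\nu\Big].$$
This matrix is positive definite, because $\rho''$, $\rho'''$ and $\rho''''$ have different degrees and $Q$ charges no hyperplane through the origin.

The inverse function theorem gives $b_n\to0$ with $\Psi_n(b_n)=0$ and with invertible derivative there. Use these outer responses. This proves part 3 with $v=v_n$, and it does not disturb Step 2.

*Step 4: global minimality.* By (A2) there is an $M$ such that $P(|x'h|\le2)<0.1$ whenever $|h|\ge M$. Take the remote responses so large that their residuals exceed $2$ for $|h|\le M$.

For $|h|\ge M$, the Glivenko–Cantelli theorem for slabs shows that fewer than $n/4$ residuals lie in $(-1,1)$, for large $n$. Both objective functions then exceed $3n/4$, whereas both are at most $K$ at $0$.

For $|h|\le M$, their increments divided by $n$ converge uniformly to $\vartheta$ times the increments of Step 1. It therefore remains to consider a small fixed ball around $0$.

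On such a ball only inner responses contribute to the variation of the $\chi$-loss, and its Hessian is positive definite. This proves part 1.

On the same ball, $n^{-1}(F^0(h)-F^0(0))$ is a polynomial whose coefficients converge to those of $\vartheta F_\infty$. Write $h=\tau v_n+\zeta$ with $\zeta\perp v_n$. With constants independent of $n$:

- there is no linear part, and the quadratic part is $\gtrsim|\zeta|^2$;
- the cubic part has no $\tau^3$ term and has coefficients $o(1)$, so it is $o(1)(\tau^4+|\zeta|^2)$;
- the coefficient of $\tau^4$ has a positive limit;
- all other terms are $O(|h|)(\tau^4+|\zeta|^2)$.

This proves part 2.

Finally, carry out Steps 3 and 4 for $p$ sequences $v_n\to v_\infty$ that form a basis for each $n$. For any $\ell\ne0$, one of them has $\ell'v_n\ne0$. ∎

### 5.4 Lower Bounds

Iteration (1) can be captured by a shallow local minimum even when a deeper one is nearby. The next lemma shows that the region of capture does not shrink as the minimum flattens.

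We state it in coordinates where the critical point is $0$ and $W(0)=I$. This can always be arranged by an affine change of variables. Since $\rho''\le\omega$, the eigenvalues of $H$ are then at most one.

**Lemma 5** *Given $\kappa>0$ and $B\ge1$, there are $\varepsilon,\eta,r>0$ with the following property. Let $H$ be symmetric, with a unit eigenvector $e$ whose eigenvalue is in $[0,\eta]$ and with all other eigenvalues in $[1/B,1]$. Write $d=\tau e+\zeta$ with $\zeta\perp e$. Suppose that, for $|d|\le1/B$,*
$$\nabla F(d)=Hd+q(d),\qquad|q(d)|\le B|d|^2,\qquad\|W(d)-I\|\le B|d|,$$
*and that $e'q(d)\ge\kappa\tau^2$ when, in addition, $|\zeta|\le\tau/B$. Then the map $d\mapsto d-W(d)^{-1}\nabla F(d)$ has iterates converging to $0$ from every point of the cone $\{0<\tau<r,\ |\zeta|<\varepsilon\tau\}$.*

**Proof of lemma 5:** In the cone, the next iterate is $(I-H)d-q(d)+O((\varepsilon+\eta+r)\tau^2)$, with constants depending only on $B$. For small $\varepsilon,\eta,r$ its coordinates satisfy
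$$(1-\eta-O(r))\tau\le\tau^+\le\tau-\kappa\tau^2/2,\qquad|\zeta^+|\le(1-1/B)\varepsilon\tau+O(\tau^2).$$
If $\eta<1/(4B)$ and $r$ is small compared with $\varepsilon$, the cone is invariant. Then $\tau$ decreases to zero. ∎

**Proof of the lower bounds in theorem 1:** Fix $n$, $v$ and $y^0$ as in Lemma 4.

*Step 1: samples near $y^0$.* As $y\to y^0$, the S-estimate tends to $(0,1)$. Indeed, it is bounded by Lemma 1, and $\limsup S\le1$ by comparison with the fit $\beta=0$. Part 1 of Lemma 4 then forces $\tilde\theta\to0$ and $S\to1$.

At $y^0$, the first two equations in (2) have an invertible block triangular Jacobian in $(\beta,s)$. So near $y^0$ the S-estimate is an analytic function of the inner responses alone. Write $F_y$ for the resulting function $F$. It is analytic in $(y,h)$ near $(y^0,0)$, and
$$y\mapsto\big(\nabla F_y(h),\ \nabla^2F_y(h)v,\ \partial_v^3F_y(h)\big) \tag{5}$$
is a submersion there. By Lemma 1 and part 2 of Lemma 4, the set $\{F_y\le F_y(0)\}$ shrinks to $\{0\}$ as $y\to y^0$. Thus all versions lie in this neighborhood.

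Let $\varphi_y(\tau)$ be the local minimum of $F_y(\tau v+\zeta)$ over small $\zeta\perp v$. Critical points of $F_y$ correspond to zeros of $\varphi_y'$. At such a point, $\varphi_y''$ is a Schur complement of $H$. So if $\varphi_y''>0$, then $H$ is positive definite and $\lambda\le\varphi_y''$. At $(y^0,0)$ we have $\varphi'=\varphi''=\varphi'''=0$ and $\varphi''''>0$.

If $\nabla F_y(\tau v)$ and $\nabla^2F_y(\tau v)v$ are both parallel to $v$, then the minimizing $\zeta$ and its $\tau$-derivative vanish at $\tau$. The first three derivatives of $\varphi_y$ at $\tau$ then equal those of $F_y$ along $v$. By (5), the map $y\mapsto(\varphi_y'(\tau),\varphi_y''(\tau))$ is therefore a submersion near $(y^0,0)$.

*Step 2: a small $\lambda$ makes $V$ large.* Near $(y^0,0)$, let $\lambda>0$ be small, with unit eigenvector $e$ close to $v$. Then $\|A\|\ge e'We/\lambda\gtrsim1/\lambda$. For every vector $N$,
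$$\ell'H^{-1}N=(\ell'e)(e'N)/\lambda+O(|N|).$$

Choose an outer index $i$ with $v'x_i\ne0$ and a remote index $j$. Then $N_i-N_j=\rho'(w_i)x_i$, so $\ell'V^E\ell\gtrsim\lambda^{-2}$.

For the bootstrap, the original sample gives $N^*=0$. Replacing observation $j$ by a second copy of observation $i$ gives
$$N^*=\frac{\rho'(w_i)x_i}{1+\omega(w_i)x_i'W^{-1}x_i}.$$
Both resamples have positive probability, so $\ell'V^B\ell\gtrsim\lambda^{-2}$.

It now suffices to find sets of samples near $y^0$ on which $0<\lambda\lesssim t$, with volume $\gtrsim t^{5/2}$ for all versions and $\gtrsim t^2$ for the reweighting version. Multiplying such sets by a small fixed constant moves them into a region where the density of $y$ is bounded below. This leaves $\lambda$ and $A$ unchanged and multiplies $V$ by a constant.

*Step 3: all versions.* Let $\tau_0(y)$ be the zero of $\varphi_y'''$ near $0$. Put $b_1=\varphi_y'(\tau_0)$ and $b_2=\varphi_y''(\tau_0)$. At $y^0$, the pair $(b_1,b_2)$ has the same differential as $(\varphi_y'(0),\varphi_y''(0))$, so it is a submersion. The nearby samples with
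$$t\le b_2\le2t,\qquad|b_1|\le t^{3/2}$$
therefore have volume $\gtrsim t^{5/2}$.

For these samples $\varphi_y''$ is convex with minimum $b_2\ge t$. So $\varphi_y'$ has exactly one zero, which lies within $\sqrt t$ of $\tau_0$. At that zero, $0<\varphi_y''\lesssim t$. Every version corresponds to this zero.

*Step 4: the reweighting version.* By (5), for small $(\tau_1,\kappa_1)$ there is a sample $y(\tau_1,\kappa_1)$, continuous in its arguments and equal to $y^0$ at $(0,0)$, such that
$$\nabla F_y=0,\qquad\nabla^2F_y\,v=0,\qquad\partial_v^3F_y=\kappa_1\qquad\text{at }h=-\tau_1v .$$

First fix a small $\kappa_1>0$. By Taylor's formula, Lemma 5 applies with fixed constants to every critical point $h$ of $F_y$ with semidefinite Hessian and with $(y,h)$ close to $(y(0,\kappa_1),0)$.

Next fix $\tau_1>0$ so small that $y^1=y(\tau_1,\kappa_1)$ and $h=-\tau_1v$ lie in this neighborhood, and the starting point $0$ lies in the cone of Lemma 5. This is possible because the starting point is on the axis of that cone.

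For $y$ near $y^1$, let $\tau_2(y)$ be the zero of $\varphi_y''$ near $-\tau_1$, and put $b=\varphi_y'(\tau_2)$. Then $b(y^1)=0$, and the differential of $b$ is nonzero. So the nearby samples with $-t^2\le b<0$ have volume $\gtrsim t^2$.

For each of them, $\varphi_y'$ has a zero to the right of $\tau_2$, within distance $O(t)$, at which $0<\varphi_y''\lesssim t$. The cone at the corresponding critical point is open and varies continuously, so it still contains the starting point. By Lemma 5, iteration (1) converges to this critical point. ∎

### 5.5 A Leverage Point

Theorem 1 does not control its constants as $n$ grows. We now show that they need not vanish, even when every observation follows the model.

Let the errors be standard normal and independent of the design. Define $s_\infty$ by $E\chi(\epsilon/s_\infty)=1/2$, and put
$$a_0=E\chi''(\epsilon/s_\infty),\qquad a_1=E\rho''(\epsilon/s_\infty),\qquad\bar\omega=E\omega(\epsilon/s_\infty).$$
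Integration by parts gives $a_0,a_1>0$. Since $\rho''\le\omega$, with strict inequality for $0<|u|<1$, we have $a_1<\bar\omega$.

**Theorem 2** *Let the errors be as above. Let $x_1,\dots,x_{n-1}$ be bounded and satisfy (A2), with $Exx'=I$. Let $x_n$ be nonrandom, with $x_n/\sqrt n\to\xi$ and $|\xi|^2>a_1/4.8$. For the reweighting version there is a $C$ such that, for all large $n$ and all $z\ge1$,*
$$P(\|A\|>z)\ge\frac1{Cz^2},\qquad P(n\operatorname{tr}V^E>z)\ge\frac1{Cz}.$$
*These probabilities are over both the design and the errors.*

At 95% efficiency, the condition says that the limiting hat value $|\xi|^2/(1+|\xi|^2)$ exceeds approximately $0.49$.

**Proof of theorem 2:** Constants in this proof do not depend on $n$.

*Step 1: the first $n-1$ observations.* Let $(\beta^\circ,s^\circ)$ be their S-estimate, computed with $K-1$ in place of $K$. Put $u_i=(y_i-x_i'\beta^\circ)/s^\circ$ for $i\le n$. The standard asymptotics of S-estimates (Rousseeuw and Yohai, 1984; Davies, 1990) give $s^\circ\to s_\infty$ in probability and
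$$\sqrt n\,\beta^\circ/s_\infty=a_0^{-1}n^{-1/2}\sum_{i<n}\chi'(\epsilon_i/s_\infty)x_i+o_p(1).$$
By local strong convexity and the uniform law of large numbers, with probability tending to one,
$$\sum_{i<n}[\chi(u_i-x_i'h)-\chi(u_i)]\gtrsim n\min(|h|^2,1)\quad\text{for all }h .$$
A change of fit can reduce the loss of observation $n$ by at most one. Hence there is an $M>1$ such that, on this event, $(\beta^\circ,s^\circ)$ is the S-estimate of the whole sample whenever $|u_n|>M$.

Put $k=\sqrt n\,h$ and $\xi_n=x_n/\sqrt n$. In these coordinates the objective function is $F^\circ(k)+\rho(u_n-\xi_n'k)$, where $F^\circ$ is the sum over $i<n$. Its Hessian is $H/n$.

On compact sets of $k$, $\nabla^2F^\circ\to a_1I$ in probability, and the corresponding part of $W/n$ tends to $\bar\omega I$. Both have Lipschitz constants $O(n^{-1/2})$. Also
$$-\nabla F^\circ(0)=n^{-1/2}\sum_{i<n}\big(\rho'-\tfrac{a_1}{a_0}\chi'\big)(\epsilon_i/s_\infty)\,x_i+o_p(1),$$
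which has a nondegenerate normal limit.

*Step 2: a limiting problem.* On $(\sqrt{0.6},1)$, $\rho''$ increases from $-4.8$ to $0$. Choose $w^*$ in this interval with $|\xi|^2\rho''(w^*)=-a_1$. Fix $u^*>M+1$, and put
$$k^*=(u^*-w^*)\xi/|\xi|^2,\qquad k^\circ=k^*-\rho'(w^*)\xi/a_1 .$$
Consider the function $a_1|k-k^\circ|^2/2+\rho(u^*-\xi'k)$, with weight matrix $\bar\omega I+\omega(u^*-\xi'k)\xi\xi'$. The point $k^*$ is critical, and the kernel of the Hessian there is spanned by $\xi$.

The ray $k^*-\tau\xi/|\xi|$, $\tau\geq0$, contains the starting point $0$. Along it the function has positive third derivative at $\tau=0$, and its second derivative lies in $(0,a_1]$ for $\tau>0$. Since $a_1<\bar\omega$, the reweighting iterates stay on the ray and converge monotonically to $k^*$. After finitely many steps they enter the cone of Lemma 5.

Now restrict to the event that $-\nabla F^\circ(0)/a_1$ is within a small fixed distance of $k^\circ$, the approximations of Step 1 are accurate, and $\sqrt n|\beta^\circ|$ is below a large constant. Its probability is bounded away from zero. On it, the conditional density of $u_n$ is bounded below near $u^*$.

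For $u_n$ near $u^*$, Lemma 5 applies with uniform constants at any critical point near $k^*$ with positive definite Hessian. By continuity of the finitely many initial steps, iteration (1) converges to such a point whenever one exists.

*Step 3: counting.* Parametrize the critical points near $k^*$ by the residual $w$ of observation $n$. Solve $\nabla F^\circ(k(w))=\rho'(w)\xi_n$, and put $u(w)=w+\xi_n'k(w)$. Then $k(w)$ is a critical point when $u_n=u(w)$, and
$$u'(w)=1+\rho''(w)\,\xi_n'(\nabla^2F^\circ)^{-1}\xi_n=\frac{\det(H/n)}{\det\nabla^2F^\circ}.$$
Near $w^*$, this function is close in Lipschitz norm to $1+|\xi|^2\rho''(w)/a_1$, which has a simple zero at $w^*$. So $u'$ has a zero $w_n^*$ near $w^*$, and $u'(w)\asymp w-w_n^*$ to its right.

As $w$ ranges over $(w_n^*,w_n^*+t)$, $u(w)$ sweeps an interval of length $\asymp t^2$. On this interval $H/n$ is positive definite, with smallest eigenvalue $\lesssim t$.

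Finally, $W/n$ and $n^{-1}\sum N_iN_i'$ are bounded below, after discarding an event of probability $o(1)$ that depends only on the first $n-1$ observations. For the second matrix, note that $m/D\to0$ by symmetry, so the sum over $i<n$ tends to $E\rho'(\epsilon/s_\infty)^2\,I$. Thus $\|A\|\gtrsim1/t$ and $n\operatorname{tr}V^E\gtrsim1/t^2$ with probability $\gtrsim t^2$, for all small $t$. This proves the theorem for large $z$, and monotonicity covers the remaining $z\ge1$. ∎

### 5.6 Challenges

a) We have not estimated $n_0$ or the constants in Theorem 1. Without leverage points the power tail may begin very far out. Our results concern variance estimates and do not contradict the asymptotic validity of the confidence intervals.

b) The lower bounds in Theorem 1 use $p\ge2$. They do not account for the location simulations of Salibián-Barrera (1998).

c) The estimated scale matters, because it keeps half of the observations active. Consider the global bisquare location estimate with known scale one and normal errors. Place two observations at distance $2w$, with $w$ just below $1/\sqrt5$, and the others far apart. The loss of the pair at distance $t$ from its midpoint is
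$$2\rho(w)+\rho''(w)t^2+(30w^2-6)t^4+2t^6,\qquad|t|\le1-w .$$
Since $2\rho(w)<1$, the midpoint is the global minimizer, and $H\asymp1/\sqrt5-w$. So $P(\|A\|>z)\gtrsim1/z$ for every $n\ge2$. The exponents for other scale estimates, and for errors with polynomial tails, remain to be found.

d) When $H$ is positive definite, $A=\sum_{j\ge0}(I-W^{-1}H)^j$. Keeping $J$ terms bounds the eigenvalues of the correction by $J$. We have not studied how to choose $J$ so as to preserve coverage.
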